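# Three reused bases suffice for deep equilibrium kernels at the critical step size

Claude

*Autonomous unpublished manuscript*

## Abstract

The deep equilibrium kernel (DEKer) describes features trained by stochastic gradient descent (SGD) when every step draws a fresh $d\times m$ Gaussian basis and $m/d\to\infty$. Deep equilibrium models, in contrast, reuse their weights. We ask how many distinct bases the kernel needs. At the critical step size the answer is three. Over any fixed horizon, a schedule yields the DEKer if each basis differs from the previous two, and in the Gaussian and binary models this condition is necessary. For Lipschitz, piecewise smooth scores in the stable ordered phase, one draw of finitely many bases yields the DEKer for all such schedules and all times simultaneously. Cycling through three bases then gives a finite equilibrium model whose iterates converge and whose kernel tends to the limiting DEKer, even when no update is a contraction. The threshold for this convergence is sharp. Under strong regularisation, two bases yield a different kernel, which we identify.

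## 1 Introduction

An implicit layer defines a feature as the fixed point of a map with tied weights (Bai et al., 2019). Tsuchida & Ong (2023) obtain a kernel counterpart by running SGD on the features of an exponential family latent variable model. In high dimension the Gram matrix of the features follows a deterministic recursion, the DEKer, whose fixed point is the ℓDEKer. However, each step consumes a new random basis, so the features themselves never reach an equilibrium.

*Can the bases be reused, and how few are enough?*

A heuristic suggests the answer. Applying a basis to the gradient that it has just produced amplifies that gradient by $\sqrt{m/d}$. Each intervening step passes on a fraction of order $\sqrt{d/m}$ of the previous feature. A basis that returns after $k$ steps therefore meets an echo of order $(d/m)^{(k-2)/2}$. This diverges for $k=1$, persists for $k=2$ and vanishes for $k\ge3$.

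**Contributions.** We prove the following at the critical step size.

1. Schedules with no return within two steps yield the DEKer at every fixed time. In the Gaussian and binary models no other schedule does (Theorem 1).
2. For Lipschitz, piecewise smooth scores satisfying two scalar stability conditions, this holds uniformly over all times and all such schedules (Theorem 2). Periodic schedules then give equilibria in finite dimension (Corollary 3). The condition $\chi<1$ used for this is sharp (Proposition 4).
3. If the Lipschitz constant is below $1/2$, two alternating bases yield the equilibrium kernel of an implicitly modified score (Theorem 5).

Proposition 6 treats step sizes that are only asymptotically critical.

**Related work.** Tsuchida & Ong (2023) analyse fresh bases. For nonlinear tied networks, the best result known to us on exchanging infinite depth and infinite width is that of Gao et al. (2023). It requires the layer to be a contraction, which in our notation means $2L<1$. Agarwala & Schoenholz (2022) treat linear layers, and derive the criterion $\chi<1$ for nonlinear layers under a freeness hypothesis. This is the order-to-chaos criterion of Sompolinsky et al. (1988) and Poole et al. (2016). Theorem 2 reaches it with no freeness hypothesis, and allows arbitrary non-backtracking switching between matrices.

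Mean-field analyses of reused data (Celentano et al., 2021; Dandi et al., 2024; Fan & Wang, 2026) concern proportional dimensions and bounded horizons. There, reuse leaves a memory term. Cancellation along non-backtracking paths is familiar from message passing (Bayati et al., 2015), where the paths run over coordinates. Ours run over bases.

Our proofs use Gaussian conditioning (Bolthausen, 2014; Bayati & Montanari, 2011; Yang, 2020), the spectral bound of Bandeira et al. (2023), and the decomposition behind the inequality of Haagerup (1979). We take from Celentano (2024) the idea of conditioning on many iterates in order to control a whole neighbourhood of the last one.

## 2 Background

**Notation.** For $u,v\in\mathbb R^d$ let $\langle u,v\rangle=u^\top v/d$ and $|u|=\langle u,u\rangle^{1/2}$. We write $\|\cdot\|$ for the Euclidean norm of a feature and for operator norms, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. Unlabelled limits are in probability as $d\to\infty$, and "whp" means with probability tending to one.

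We write $(v_1,\dots,v_k)\rightsquigarrow(\hat v_1,\dots,\hat v_k)$ if the empirical law of the $d$ rows converges in the 2-Wasserstein distance. Row averages then converge for every function of at most quadratic growth that is almost surely continuous under the limit law.

### 2.1 The deep equilibrium kernel

Inputs $X_1,\dots,X_N$ are mapped to sufficient statistics $y_i=T(\Gamma(X_i))\in\mathbb Y^d$, where $\mathbb Y\subseteq\mathbb R$ is closed. A log partition function $A$ and a canonical nonlinearity $R$ give the activations $\rho=R'$ and $\sigma=(A\circ R)'$. For regularisation strength $\lambda>0$, define the *score*
$$g(y,a)=\big(y\rho(a)-\sigma(a)\big)/\lambda,$$
which acts on vectors coordinatewise. At the *critical step size* $\alpha=\lambda^{-1}\sqrt{d/m}$, the SGD update of Tsuchida & Ong (2023, equation 35) reads
$$\psi_i^{(t+1)}=\frac1{\sqrt{md}}\,V^{(t)\top}g\big(y_i,V^{(t)}\psi_i^{(t)}\big),\qquad V^{(t)}\in\mathbb R^{d\times m}.\tag{1}$$
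Let $\overline\Psi^{(t)}_{ij}=\psi_i^{(t)\top}\psi_j^{(t)}$. When $(y_1,\dots,y_N)\rightsquigarrow Y$, the DEKer is
$$\Psi^{(t+1)}_{ij}=\mathbb E\big[g(Y_i,Z_i)g(Y_j,Z_j)\big],\qquad Z\sim\mathcal N(0,\Psi^{(t)})\text{ independent of }Y.\tag{2}$$
Expanding the product gives their update rule, with $C_{ij}=\mathbb EY_iY_j$ and $\mu_i=\mathbb EY_i$.

We use two running examples. The *Gaussian model* has $g=(y-a)/\lambda$ and $C_{ii}>0$. The *binary model* has $\mathbb Y=\{-1,1\}$ and $g=(y-\tanh a)/\lambda$.

### 2.2 Reusing bases

Draw $V_1,\dots,V_K$ once, with i.i.d. standard Gaussian entries. A *schedule* $b=(b_0,b_1,\dots)$ sets $V^{(t)}=V_{b_t}$. It is *non-backtracking* if each entry differs from the previous two. For $K=3$ only cyclic schedules qualify. For $K\ge4$ there are exponentially many of each length.

## 3 Main results

### 3.1 Which schedules yield the DEKer?

**Assumption 1.** $K$ and $N$ are fixed and $m/d\to\infty$. The data and initial features are independent of the bases, $(y_1,\dots,y_N)\rightsquigarrow Y$, and $\overline\Psi^{(0)}$ tends to a deterministic $\Psi^{(0)}$.

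**Assumption 2.** $|g(y,a)|\le c(1+|y|+|a|)$ on $\mathbb Y\times\mathbb R$. Either $\rho$ and $\sigma$ are continuous, or they have finitely many discontinuities and $\Psi_{ii}^{(t)}>0$ for all $i,t$.

Assumption 2 allows $R=\mathrm{ReLU}$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $b_0,\dots,b_{s-1}$ is non-backtracking.*

*(a) $\overline\Psi^{(s)}\to\Psi^{(s)}$.*

*(b) In the Gaussian and binary models, if $b_s\in\{b_{s-1},b_{s-2}\}$, then $\overline\Psi^{(s+1)}_{ii}$ tends to a limit in $[0,\infty]$ other than $\Psi^{(s+1)}_{ii}$.*

### 3.2 All schedules and all times

**Assumption 3.** $\rho$ and $\sigma$ are continuous, and continuously differentiable off a finite set. The derivative $g'=\partial_ag$, defined as zero on that set, satisfies $|g'|\le L$ on $\mathbb Y\times\mathbb R$.

This implies Assumption 2. If $\Psi^{(t)}_{ii}\to q_i>0$ as $t\to\infty$, take $Z\sim\mathcal N(0,q_i)$ independent of $Y_i$ and put
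$$\chi_i=\mathbb E\,g'(Y_i,Z)^2,\qquad\theta_i=\mathbb E\big[Z\,g(Y_i,Z)g'(Y_i,Z)\big]/q_i.$$
These are the slopes of equation 2 at equilibrium. The slope $\theta_i$ belongs to the diagonal, and $\chi_i$ to the off-diagonal entry between two copies of one input.

**Assumption 4.** For each $i$, $\Psi^{(t)}_{ii}\to q_i>0$, $\chi_i<1$ and $|\theta_i|<1$.

**Theorem 2.** *Suppose Assumptions 1, 3 and 4 hold and $K\ge3$. Let $\max_i\max(\sqrt{\chi_i},|\theta_i|)<r<1$. Then $\Psi^{(t)}$ converges to a fixed point $\Psi$ of equation 2, and the following hold.*

*(a) With $b$ ranging over all non-backtracking schedules,*
$$\sup_b\ \sup_{t\ge0}\ \max_{i,j}\big|\overline\Psi^{(t)}_{ij}(b)-\Psi^{(t)}_{ij}\big|\to0.$$

*(b) There is a constant $c$ such that whp, for every $s\ge1$, any two finite non-backtracking schedules whose last $s$ entries agree produce features within distance $cr^s$, for each input.*

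The schedule may therefore be chosen by an adversary who sees the bases. Fresh bases do not have property (a). In the binary model with $d$ fixed, $\|V^{(t)}\|$ is arbitrarily small infinitely often, and hence so is the kernel.

**Corollary 3.** *In the setting of Theorem 2, let $b$ be non-backtracking with period $p$, for example $1,2,3,1,2,3,\dots$ Then whp $\psi_i^{(kp)}$ converges geometrically as $k\to\infty$ to a fixed point $\psi_i^*$ of the $p$-step map, and $\psi_i^{*\top}\psi_j^*\to\Psi_{ij}$.*

The ℓDEKer is thus the limiting kernel of an equilibrium model with three weight matrices. The threshold on $\chi_i$ cannot be raised.

**Proposition 4.** *Suppose Assumptions 1 and 3 hold, $\Psi_{ii}^{(t)}\to q_i>0$ and $\chi_i>1$. For every non-backtracking schedule of period $p$,*
$$\liminf_{t\to\infty}\ \operatorname*{plim}_{d\to\infty}\|\psi_i^{(t+p)}-\psi_i^{(t)}\|>0.$$
*In particular, the conclusion of Theorem 2(b) fails.*

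### 3.3 Two bases

If $L<1/2$ and $|\beta|\le1$, let $g_\beta(y,a)$ be the unique solution $x$ of $x=g(y,a+\beta x)$.

**Theorem 5.** *Suppose Assumptions 1 and 3 hold with $L<1/2$, and $\|g(Y_i,0)\|_2>0$ for all $i$. With $Z\sim\mathcal N(0,\Phi)$ independent of $Y$, the system*
$$\Phi_{ij}=\mathbb E\big[g_{\beta_i}(Y_i,Z_i)g_{\beta_j}(Y_j,Z_j)\big],\qquad\beta_i=\mathbb E\,g_{\beta_i}'(Y_i,Z_i)\tag{3}$$
*has a solution with $|\beta_i|\le1$, and all such solutions share the same $\Phi$. Under the schedule $1,2,1,2,\dots$, the features converge whp to a two-periodic orbit. The Gram matrix at both points of the orbit tends to $\Phi$.*

### 3.4 Other step sizes

For a general step size $\alpha$, put $\gamma=1-\alpha\lambda\sqrt{m/d}$. The SGD update is then $\gamma\psi_i^{(t)}$ plus $1-\gamma$ times the right side of equation 1.

**Proposition 6.** *Suppose Assumption 1 holds, $\gamma\to0$ and $3\le k\le K$.*

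*(a) If $|\gamma|^{k-1}\sqrt{m/d}\to0$ and Assumptions 3 and 4 hold, then Theorem 2(a) holds over the schedules in which any $k$ consecutive entries are distinct.*

*(b) If $|\gamma|^{k-1}\sqrt{m/d}\to\infty$, then cycling through $k$ bases in the Gaussian model gives $\overline\Psi^{(k+1)}_{ii}\to\infty$.*

### 3.5 Examples

Throughout, $\xi$ denotes a standard Gaussian independent of the other variables.

**Canonical links.** Assumption 4 holds whenever $L<1$ and $\|g(Y_i,0)\|_2>0$. Indeed, $s\mapsto\|g(Y_i,s\xi)\|_2$ is then a contraction, $\chi_i\le L^2$, and $|\theta_i|\le L$ by the Cauchy–Schwarz inequality. For a canonical link, $L<1$ reads $\sup A''<\lambda$. Tsuchida & Ong (2023, § G.2.2) give this condition for convergence of the kernel. With three bases it also makes the features converge.

**Gaussian model.** Three bases give $\Psi=C/(\lambda^2-1)$ for every $\lambda>1$. Two bases give, for $\lambda>2$,
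$$\beta_i=\frac{\sqrt{\lambda^2-4}-\lambda}2,\qquad\Phi=\frac C2\Big(\frac\lambda{\sqrt{\lambda^2-4}}-1\Big).$$
Agarwala & Schoenholz (2022) find the same square-root singularity for linear layers with symmetric weights.

**Binary model.** The diagonal update $v(s)=\lambda^{-2}(1+\mathbb E\tanh^2(\sqrt s\,\xi))$ is bounded and increasing, and $v(s)/s$ is strictly decreasing. Its iterates converge to a unique $q\ge\lambda^{-2}$. Since $a\tanh'a\le\tanh a$ for $a\ge0$, we have $0\le\theta<1$. Also
$$\chi\le\frac{1}{\lambda^2\sqrt{2\pi q}}\int\operatorname{sech}^4\le\frac4{3\sqrt{2\pi}\,\lambda}.$$
Theorem 2 therefore applies for $\lambda\ge0.54$, whereas the contraction argument needs $\lambda>2$.

**One tied matrix.** The proof of Theorem 2 only needs that no matrix is immediately followed by its transpose. It therefore also covers the layer $x\mapsto y+\phi(w\Omega x)$ of Agarwala & Schoenholz (2022), where $\Omega$ has i.i.d. $\mathcal N(0,1/d)$ entries independent of the data. Under Assumptions 3 and 4 for $g(y,a)=y+\phi(wa)$, the iteration from zero converges whp, and the kernel of its limit tends to the fixed point of equation 2.

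## 4 Conclusion

At the critical step size, the DEKer does not need fresh randomness. It is enough that no basis returns within two steps. Under Assumptions 3 and 4, three bases also turn the equilibrium of the kernel into an equilibrium of the features. We have not shown that this equilibrium is unique among all feature vectors. Whether Theorem 2(a) holds for $\chi_i\ge1$, or for the discontinuous score of $R=\mathrm{ReLU}$, remains open.

## A Tools

We use the standard fact that, for $n_1\ge n_2$, the singular values of an $n_1\times n_2$ standard Gaussian matrix lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$ with probability at least $1-2e^{-t^2/2}$.

**Theorem 7** (Bandeira et al., 2023, Theorem 2.1, with their $\sigma_*$ bounded by $v$)**.** *Let $H=A_0+\sum_j\xi_jA_j$, where the $A_j$ are self-adjoint matrices of size $d'\ge2$ and the $\xi_j$ are i.i.d. standard Gaussians. Let $H_{\rm free}=A_0\otimes1+\sum_jA_j\otimes s_j$ for a free semicircular family $(s_j)$. Put $\sigma_H^2=\|\mathbb E(H-A_0)^2\|$, and let $v_H^2$ be the norm of the covariance matrix of the entries of $H$. With probability at least $1-e^{-t^2}$, every eigenvalue of $H$ is within*
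$$c\big(\sqrt{\sigma_Hv_H}\,(\log d')^{3/4}+v_Ht\big)$$
*of the spectrum of $H_{\rm free}$, where $c$ is universal.*

**Lemma 8.** *Let $(Z_1,Z_2)$ be centred Gaussian with fixed positive variances, independent of $Y$. Let $\phi_k(Y,Z_k)$ be square integrable and uniformly Lipschitz in $Z_k$. Then $\mathbb E[\phi_1\phi_2]$ is a Lipschitz function of $\operatorname{Cov}(Z_1,Z_2)$ with constant $\|\phi_1'\|_2\|\phi_2'\|_2$.*

*Proof.* By Gaussian integration by parts the derivative is $\mathbb E[\phi_1'\phi_2']$. Apply the Cauchy–Schwarz inequality. □

## B Analysis over a fixed horizon

We first rewrite SGD as a network whose layers are indexed by pairs of bases. Lemma 9 replaces the layers by Gaussian matrices, and Lemma 10 computes the echo caused by reuse.

A *letter* is an ordered pair $e=(a,a')$ of distinct basis indices, and $\bar e=(a',a)$ is its reverse. Put $W_e=V_{a'}V_a^\top/\sqrt{md}$, so that $W_{\bar e}=W_e^\top$. A word is *reduced* if no letter is immediately followed by its reverse.

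Drop the input index, and let $x^{(t)}=g(y,V_{b_t}\psi^{(t)})$ and $e_t=(b_{t-1},b_t)$. Then
$$x^{(t)}=F_{e_t}(x^{(t-1)}),\quad F_e(x)=g(y,W_ex),\qquad\psi^{(t+1)}=V_{b_t}^\top x^{(t)}/\sqrt{md}.\tag{4}$$
Non-backtracking schedules give reduced words.

The *seeds* are the vectors $y_i$, $V_a\psi_i^{(0)}$ and $\mathbf 1$. By the law of large numbers they converge jointly, and $(V_a\psi^{(0)}_i)_i$ has limit $\mathcal N(0,\Psi^{(0)})$, independent of $Y$.

**Lemma 9.** *We have $\|V_aV_a^\top/m-I\|\to0$. There are matrices $\Omega_e=\Omega_{\bar e}^\top$ with i.i.d. $\mathcal N(0,1/d)$ entries, independent across unordered pairs and independent of the seeds, such that $\|W_e-\Omega_e\|=O_P(\sqrt{d/m})$.*

*Proof.* The first claim follows from the singular value bound. The second uses a block Bartlett decomposition.

Condition on the data and initial features. Successively let $\Pi_a$ project onto the orthogonal complement of the initial features and the columns of $O_1,\dots,O_{a-1}$, and let $O_a\in\mathbb R^{m\times d}$ be the polar factor of $\Pi_aV_a^\top$. For $a<a'$ set $\Omega_{(a,a')}=V_{a'}O_a/\sqrt d$. Given the earlier bases, these matrices and $(V_{a'}\psi_i^{(0)})_i$ come from restrictions of $V_{a'}$ to mutually orthogonal subspaces. This gives the stated law and independence.

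Since $I-\Pi_a$ has rank $O(d)$, we have $\|V_a(I-\Pi_a)\|=O_P(\sqrt d)$, and the singular values of $V_a\Pi_a$ are $\sqrt m+O_P(\sqrt d)$. Thus $V_a^\top-\sqrt m\,O_a$ has norm $O_P(\sqrt d)$. It has rank at most $d$ and is independent of $V_{a'}$, so its product with $V_{a'}$ has norm $O_P(d)$. Divide by $\sqrt{md}$. □

In particular $\|W_e\|\le2+o_P(1)$. By equation 4, uniformly in the time and the schedule,
$$\overline\Psi^{(t+1)}_{ij}=\langle x_i^{(t)},x_j^{(t)}\rangle+o_P(1)\,|x_i^{(t)}||x_j^{(t)}|.\tag{5}$$

A *program* is a fixed finite list of vectors that begins with the seeds. Each later vector is either $W_e$ times an earlier one, or a coordinatewise function of earlier ones. Such a function must have at most linear growth and be almost surely continuous under the limit law. The next lemma is the usual conditioning argument, with the conditional law retained for later use.

**Lemma 10.** *For every program there are finitely many vectors $h_{e,j}$, orthonormal under $\langle\cdot,\cdot\rangle$ for each $e$, with the following properties. Let $\mathcal F$ be generated by the seeds, the $h_{e,j}$ and the $\Omega_eh_{e,j}$. Let $P_e$ project onto $\operatorname{span}_jh_{e,j}$, and put $U_e=\Omega_eP_e$.*

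*(a) Each program vector is within $o_P(1)$ of an $\mathcal F$-measurable vector. Given $\mathcal F$, the family $(\Omega_e)$ has the law of*
$$U_e+U_{\bar e}^\top-P_{\bar e}U_e+P_{\bar e}^\perp\widetilde\Omega_eP_e^\perp,\tag{6}$$
*where $(\widetilde\Omega_e)$ is an independent copy of the family.*

*(b) All these vectors converge jointly. There are i.i.d. standard Gaussians $\xi_{e,j}$, independent of the seed limits, such that if the program multiplies $x$ by $W_e$, or if $x=h_{e,j}$, then $\hat x\in\operatorname{span}_j\hat h_{e,j}$ and*
$$W_ex\rightsquigarrow\zeta_e(\hat x)+\underbrace{\sum_j\mathbb E[\hat x\,\xi_{\bar e,j}]\,\hat h_{\bar e,j}}_{\text{echo}},\qquad\zeta_e(\hat x)=\sum_j\mathbb E[\hat x\,\hat h_{e,j}]\,\xi_{e,j}.\tag{7}$$

*Proof.* We use induction along the program. Coordinatewise functions preserve joint convergence and $o_P(1)$ approximation. For a product $W_ex$, replace $W_e$ by $\Omega_e$ and $x$ by its measurable version. If $\hat x$ is in the span of the existing $\hat h_{e,j}$, the claims follow by linearity.

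Otherwise add the vector $h=P_e^\perp x/|P_e^\perp x|$ and reveal $\Omega_eh$. Since $h$ is already known, this conditions a Gaussian family on a further linear observation, and equation 6 persists. Before the new conditioning, equation 6 gives
$$\Omega_eh=\sum_j\langle\Omega_{\bar e}h_{\bar e,j},h\rangle\,h_{\bar e,j}+P_{\bar e}^\perp\widetilde\Omega_eh.$$
The last term is within $o_P(1)$ of a fresh standard Gaussian vector, whose limit is the new $\xi$. By induction, the limit of $\Omega_{\bar e}h_{\bar e,j}$ is $\xi_{\bar e,j}$ plus a combination of earlier $\hat h_{e,l}$, and these are orthogonal to $\hat h$. This proves equation 7 for $h$, and then for $x$ by linearity.

Terms added later do not change equation 7, because later $\xi_{\bar e,j}$ are independent of $\hat x$ and later $\hat h_{e,j}$ are orthogonal to it. □

Each $\zeta_e$ is an isometry into its own independent Gaussian family. The echo vanishes when $\hat x$ is a function of the seeds. If $\hat x=\phi(Y,\zeta_{e'}(\hat x'))$, then
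$$\text{echo}=\begin{cases}0,&e'\ne\bar e,\\ \mathbb E[\phi']\,\hat x',&e'=\bar e\text{ and }\phi\text{ is Lipschitz in its second argument}.\end{cases}\tag{8}$$
The first case is independence and the second is Stein's lemma.

*Proof of Theorem 1.* (a) Along a reduced word there is no echo, by equation 8. So for $t\ge1$ we have $\hat x_i^{(t)}=g(Y_i,Z_i^{(t)})$ with $Z_i^{(t)}=\zeta_{e_t}(\hat x_i^{(t-1)})$. By induction $Z^{(t)}\sim\mathcal N(0,\Psi^{(t)})$, independently of $Y$. Apply equation 5.

(b) Suppose first that $b_s=b_{s-1}$. Lemma 9 gives $|\sqrt{d/m}\,V_{b_s}\psi^{(s)}-x^{(s-1)}|\to0$. In the Gaussian model $\hat x^{(s-1)}\neq0$, so $|x^{(s)}|\to\infty$. In the binary model $Y\hat x^{(s-1)}>0$, so the hyperbolic tangent saturates at $y$ and $|x^{(s)}|\to0$. In both models $\Psi_{ii}^{(s+1)}$ is positive and finite.

Now suppose that $b_s=b_{s-2}$, so $e_s=\bar e_{s-1}$. By equation 8,
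$$\hat x^{(s)}=g\big(Y,Z+\kappa\hat x^{(s-2)}\big),\qquad\kappa=\mathbb E\,g'(Y,Z^{(s-1)})<0,$$
where $Z=\zeta_{e_s}(\hat x^{(s-1)})\sim\mathcal N(0,\Psi_{ii}^{(s)})$. The variable $Z$ is independent of $(Y,\hat x^{(s-2)})$, since either $s=2$ or $e_{s-2}\ne e_s$.

In the Gaussian model $\kappa=-1/\lambda$, and expanding the square gives the limit
$$\Psi_{ii}^{(s+1)}+\lambda^{-4}\big(2C_{ii}+\Psi_{ii}^{(s-1)}\big).$$
In the binary model the shift $S=\kappa\hat x^{(s-2)}$ has the sign opposite to $Y$, so $\mathbb E[Y\tanh(Z+S)]<0$. Anderson's inequality gives $\mathbb E\tanh^2(Z+S)\ge\mathbb E\tanh^2Z$. The limit therefore exceeds $\lambda^{-2}(1+\mathbb E\tanh^2Z)=\Psi_{ii}^{(s+1)}$. □

## C Analysis over all times

The plan is to trap every trajectory near finitely many reference points. Lemma 11 shows that the last $M$ letters nearly determine the state. Lemmas 12 and 13 show that blocks of $n$ steps contract a ball around each reference point. The essential point is that the radius of this ball does not depend on $M$.

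Fix an input and drop its index. Assumptions 1, 3 and 4 are in force, and we may take $L\ge1$. For a word $v$, let $F_v$ apply its letters from left to right, and define the reference point $x^v=F_v(\sqrt q\,\mathbf 1)$. Since $q$ is a fixed point of the diagonal update, $|x^v|^2\to q$ for every reduced $v$.

**Lemma 11.** *There are numbers $\delta_M\to0$ with the following property. If $uv$ is reduced, $v$ has length $M$ and $x\in\{\sqrt q\,\mathbf 1,x^{(0)}\}$, then $|F_{uv}(x)-x^v|$ has a limit that is at most $\delta_M$.*

*Proof.* Let $Z,Z'$ be jointly centred Gaussian with variances $q,q'$, independent of $Y$. If $q'=q$, Lemma 8 gives $\|g(Y,Z)-g(Y,Z')\|_2\le\sqrt\chi\,\|Z-Z'\|_2$. Rescaling $Z'$ to variance $q$ gives in general
$$\|g(Y,Z)-g(Y,Z')\|_2\le\sqrt\chi\,\|Z-Z'\|_2+2L\big|\sqrt q-\sqrt{q'}\big|,$$
and this bound is immediate when $q'=0$.

Put $\epsilon_k=\sup_{t\ge k}|\sqrt{\Psi^{(t)}}-\sqrt q|$. Let $\Delta_k$ be the limiting distance between the two trajectories after $k$ letters of $v$. Neither trajectory has an echo, and each $\zeta_e$ is an isometry. Hence $\Delta_0\le2\sqrt q+\epsilon_0$ and $\Delta_{k+1}\le\sqrt\chi\,\Delta_k+2L\epsilon_k$. The resulting bound does not depend on the words, and it tends to zero. □

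**Conditioning on a reference trajectory.** Fix $r_0,r_1$ with $\max(\sqrt\chi,|\theta|)<r_0<r_1<r$. Fix a reduced word $vu$, where $v$ has length $M$, and in Lemmas 12 and 13 write $u=e_1\cdots e_n$. Apply Lemma 10 to the program that computes $x^{vu}$.

Let $x_k$ be an $\mathcal F$-measurable version of $x^{ve_1\cdots e_k}$. For $k\ge1$, let $z_k$ be an $\mathcal F$-measurable version of $W_{e_k}x_{k-1}$, and put $D_k=\operatorname{diag}g'(y,z_k)$. Write $\operatorname{tr}$ for the trace divided by $d$. For $0<\eta\le1$, let $\mathcal D_\eta$ be the set of tuples of diagonal matrices $(D_1',\dots,D_n')$ with
$$\|D_k'\|\le L,\qquad\operatorname{tr}(D_k'-D_k)^2\le\eta^2.$$
Let $\Omega_e^{\rm free}$ be equation 6 with the standard Gaussian entries of $\sqrt d\,\widetilde\Omega_e$ replaced by free semicircular variables.

**Lemma 12.** *Uniformly over $\mathcal D_\eta$, for $1\le i\le j\le n$ and $k=j-i+1$,*
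$$\big\|D_j'\Omega^{\rm free}_{e_j}\cdots D_i'\Omega^{\rm free}_{e_i}\big\|\le(L/r_0)^2(k+1)^{3/2}r_0^k+c_n\,\omega(\eta)+o_P(1).$$
*Here $\omega(\eta)\to0$ as $\eta\to0$, and $c_n$ and $\omega$ depend only on $n$ and $L$.*

*Proof.* Write $\approx$ for equality up to $o_P(1)$ in operator norm.

*Step 1: splitting each matrix.* Since $vu$ is reduced, each $\hat h_{e,j}$ is a combination of variables that are independent of the family $\xi_{\bar e,\cdot}$. Hence $\Omega_eh_{e,j}\rightsquigarrow\xi_{e,j}$ and $P_{\bar e}U_e\approx0$.

Realise the semicircular variables on the full Fock space as $l_\iota+l_\iota^*$, where $l_\iota^*l_{\iota'}=\delta_{\iota\iota'}$. For one orientation $e$ of each pair, with matrix units $E_{\nu\nu'}$, set
$$S_e=d^{-1/2}\sum_{\nu,\nu'}E_{\nu\nu'}\otimes l_{e,\nu\nu'},\qquad S_{\bar e}=d^{-1/2}\sum_{\nu,\nu'}E_{\nu'\nu}\otimes l_{e,\nu\nu'}.$$
For both orientations, the free version of $\widetilde\Omega_e$ is $S_e+S_{\bar e}^*$. For a real matrix $Q$, direct multiplication gives
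$$S_e^*QS_e=\operatorname{tr}(Q)I,\qquad S_{\bar e}^*QS_e=Q^\top/d,$$
and $S_{e'}^*QS_e=0$ for all other $e'$. In particular $\|QS_e\|^2=\operatorname{tr}Q^\top Q$, which is $O(1/d)$ when $Q$ has bounded norm and rank.

Define $\Lambda_e=U_e+S_eP_e^\perp$. It follows that, uniformly over bounded $Q$,
$$\Omega_e^{\rm free}\approx\Lambda_e+\Lambda_{\bar e}^*,\qquad\Lambda_e^*Q\Lambda_{e'}\approx U_e^\top QU_{e'}+\mathbf 1_{\{e=e'\}}\operatorname{tr}(Q)P_e^\perp.\tag{9}$$
In the bases $h_{e,\cdot}$ and $h_{e',\cdot}$, the matrix $U_e^\top QU_{e'}$ has entries $\langle\Omega_eh_{e,j},Q\,\Omega_{e'}h_{e',j'}\rangle$. Taking $Q=I$ gives $\Lambda_e^*\Lambda_e\approx I$.

*Step 2: four relations.* Let $\pi_l=x_lx_l^\top/(qd)$ and $\tilde\chi=\mathbb E[Z^2g'(Y,Z)^2]/q\le L^2$. We claim that
$$\begin{aligned}
\Lambda_e^*D_l\Lambda_{e'}&\approx0&&(e\ne e'),\\
\Lambda_e^*D_l^2\Lambda_e&\approx\chi I&&(e\ne e_l),\\
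\Lambda_{e_l}^*D_l^2\Lambda_{e_l}&\approx\chi I+(\tilde\chi-\chi)\pi_{l-1},\\
\Lambda_{e_l}^*D_l\pi_lD_l\Lambda_{e_l}&\approx\theta^2\pi_{l-1}.
\end{aligned}\tag{10}$$
Indeed, $\hat z_l=\sqrt q\sum_jw_j\xi_{e_l,j}$, where the unit vector $w$ lists the coordinates of $\hat x_{l-1}/\sqrt q$ in the basis $\hat h_{e_l,\cdot}$. The other Gaussian families are independent of $(Y,\xi_{e_l,\cdot})$, and $\operatorname{tr}D_l^2\to\chi$. With equation 9 this gives the first two relations. The last two follow from
$$\mathbb E[\xi_{e_l,j}\,\xi_{e_l,j'}\,g'^2]=\chi\delta_{jj'}+(\tilde\chi-\chi)w_jw_{j'},\qquad\mathbb E[\xi_{e_l,j}\,gg']=\sqrt q\,\theta w_j,$$
where $g$ and $g'$ are evaluated at $(Y,\hat z_l)$.

*Step 3: changing the diagonal matrices.* Let $Q=D_l'-D_l$. For any unit coefficient vector $w$, put $a=\sum_jw_j\Omega_eh_{e,j}$. Then
$$|Qa|^2\le\eta^{-1}\operatorname{tr}Q^2+\frac{4L^2}d\sum_\nu(a_\nu^2-\eta^{-1})_+.$$
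The limit of $a$ is a standard Gaussian, however many vectors $h_{e,j}$ there are. Wasserstein convergence makes the last average converge uniformly in $w$. By equation 9,
$$\|Q\Lambda_e\|\le\omega(\eta)+o_P(1),\qquad\omega(\eta)^2=\eta+\eta^2+4L^2\,\mathbb E(\xi^2-\eta^{-1})_+.\tag{11}$$

*Step 4: expanding the product.* Substitute $\Lambda_{e_l}+\Lambda_{\bar e_l}^*$ for each $\Omega^{\rm free}_{e_l}$. Since $\bar e_{l+1}\ne e_l$, equations 10 and 11 bound every term that contains $\Lambda_{\bar e_{l+1}}^*D_l'\Lambda_{e_l}$ by $c_n\omega(\eta)+o_P(1)$. The remaining $k+1$ terms have the form
$$\big(D_j'\Lambda_{e_j}\cdots D_{s+1}'\Lambda_{e_{s+1}}\big)\big(D_s'\Lambda_{\bar e_s}^*\cdots D_i'\Lambda_{\bar e_i}^*\big),$$
with $k_1$ letters in the first bracket and $k_2=k-k_1$ in the second. By equation 11 we may replace each $D_l'$ other than $D_s'$ by $D_l$, at a further cost of $c_n\omega(\eta)+o_P(1)$.

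The second relation in equation 10 gives $\|\Lambda_{\bar e_{l+1}}^*D_l\|\to\sqrt\chi$. So the second bracket has norm at most $(L/r_0)r_0^{k_2}+o_P(1)$. For the first bracket $J$, the last two relations give by induction
$$J^*J\approx\chi^{k_1}I+(\tilde\chi-\chi)\sum_{l=0}^{k_1-1}\chi^{k_1-1-l}\theta^{2l}\,\pi_s.$$
Thus $\|J\|\le(L/r_0)\sqrt{k_1+1}\,r_0^{k_1}+o_P(1)$. Summing the $k+1$ terms completes the proof. □

**Lemma 13.** *There are $n$ and $\varepsilon_0>0$, with $r^n\le1/2$, such that for every fixed $M$ the following holds whp. For all reduced $vu$ with $v$ of length $M$ and $u$ of length $n$, the map $F_u$ is $r^n$-Lipschitz on $\{x:|x-x^v|\le\varepsilon_0\}$.*

*Proof.* There are finitely many such words, so fix one. Set
$$c_1=1+(L/r_0)^2\sum_{k\ge0}(k+1)^{3/2}(r_0/r_1)^k,$$
and choose $n$ with $2c_1r_1^n\le r^n\le1/2$. We next choose $\eta$ and then $\varepsilon_0$. None of these choices will depend on $M$.

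*Step 1: one tuple.* For a tuple in $\mathcal D_\eta$, let $B$ be the block matrix indexed by $0,\dots,n$ with identity diagonal blocks, block $(k,k-1)$ equal to $-D_k'\Omega_{e_k}/r_1$, and zeros elsewhere. The $k$th block subdiagonal of $B_{\rm free}^{-1}$ consists of the products in Lemma 12 divided by $r_1^k$. For small enough $\eta$, summing over subdiagonals gives
$$\|B_{\rm free}^{-1}\|\le c_1\quad\text{for all tuples in }\mathcal D_\eta,$$
on an $\mathcal F$-measurable event that holds whp.

Condition on $\mathcal F$ within this event, and apply Theorem 7 to $H=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}$. By equation 6,
$$v_H\le\frac{\sqrt{2n}\,L}{r_1\sqrt d},\qquad\sigma_H^2\le\frac{nL^2}{r_1^2}\,\mathbb E\|\widetilde\Omega_e\|^2=O(1).$$
Take $t$ to be a small multiple of $\sqrt d$. For each fixed tuple and all large $d$, the least singular value satisfies
$$\mathbb P\big(s_{\min}(B)<3/(4c_1)\,\big|\,\mathcal F\big)\le e^{-c_2d},\tag{12}$$
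where $c_2>0$ depends on neither $\eta$ nor $M$.

*Step 2: all tuples.* Round the entries of each $D_k'-D_k$ towards zero to multiples of $\delta=r_1/(24c_1)$. The rounded tuple remains in $\mathcal D_\eta$. Whp all $\|\Omega_e\|\le3$, and rounding then changes $B$ by at most $1/(8c_1)$.

Each rounded difference has at most $\eta^2d/\delta^2$ nonzero entries, and each of these takes one of at most $4L/\delta$ values. For small enough $\eta$ there are therefore at most $e^{c_2d/2}$ rounded tuples. Take a union bound in equation 12, and then replace $\Omega_e$ by $W_e$ using Lemma 9. Whp the resulting matrices satisfy $\|B^{-1}\|\le2c_1$ throughout $\mathcal D_\eta$. The corner block of the inverse gives
$$\sup_{\mathcal D_\eta}\|D_n'W_{e_n}\cdots D_1'W_{e_1}\|\le2c_1r_1^n\le r^n.\tag{13}$$

*Step 3: the nonlinear map.* For $x,x'$ in the ball,
$$F_u(x)-F_u(x')=D_n'W_{e_n}\cdots D_1'W_{e_1}(x-x'),$$
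where $D_k'$ contains the difference quotients of $g(y_\nu,\cdot)$ between the two $k$th preactivations. Where these coincide, we use the entry of $D_k$. Whp both preactivations are within $(3L)^n\varepsilon_0+o_P(1)$ of $z_k$.

Choose a compact set $\mathcal K\subset\mathbb Y\times\mathbb R$ that avoids the exceptional values of $a$ and whose relative interior has probability at least $1-\eta^2/(16L^2)$ under $(Y,\sqrt q\,\xi)$. Choose $\kappa>0$ such that $|g'(y,a')-g'(y,a)|\le\eta/2$ whenever $(y,a)\in\mathcal K$ and $|a'-a|\le\kappa$. Markov's inequality bounds the fraction of coordinates that move by more than $\kappa$. Uniformly in $x$ and $x'$,
$$\operatorname{tr}(D_k'-D_k)^2\le\frac{\eta^2}2+\frac{8L^2(3L)^{2n}\varepsilon_0^2}{\kappa^2}+o_P(1).$$
For small enough $\varepsilon_0$ the tuple lies in $\mathcal D_\eta$, and equation 13 applies. □

*Proof of Theorem 2.* Take $n$ and $\varepsilon_0$ from Lemma 13, which may be chosen common to all inputs. Let $0<\varepsilon\le\varepsilon_0$, and choose $M$ with $\delta_M<\varepsilon/4$. For $t\ge M$ let $v(t)=e_{t-M+1}\cdots e_t$. We claim that whp
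$$|x^{(t)}-x^{v(t)}|\le\varepsilon\quad\text{for all }t\ge M\text{ and all non-backtracking schedules}.\tag{14}$$

Work on the event that Lemma 13 holds and that the distances in Lemma 11 are at most $\varepsilon/4$ for all reduced words of length at most $M+n$. This involves finitely many words, so it holds whp. It gives equation 14 for $M\le t<M+n$. If equation 14 holds at time $t$ and $u$ consists of the next $n$ letters, then
$$|x^{(t+n)}-x^{v(t+n)}|\le|F_u(x^{(t)})-F_u(x^{v(t)})|+|x^{v(t)u}-x^{v(t+n)}|\le\frac\varepsilon2+\frac\varepsilon4.\tag{15}$$
This proves the claim by induction.

(a) As in Theorem 1, $\langle x_i^v,x_j^v\rangle$ has the same deterministic limit for every reduced $v$ of length $M$. By equations 5 and 14, whp $\overline\Psi^{(t)}_{ij}(b)$ is within $c\varepsilon$ of this limit for all $t>M$ and all $b$, where $c$ does not depend on $\varepsilon$ or $M$. By Theorem 1(a), so is $\Psi^{(t)}_{ij}$. Hence $(\Psi^{(t)})$ is Cauchy, its limit is a fixed point by continuity, and the supremum over $t>M$ is at most $2c\varepsilon$ whp. Theorem 1(a) covers the finitely many cases with $t\le M$. Since $\varepsilon$ was arbitrary, (a) follows.

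(b) Take $\varepsilon=\varepsilon_0$. The two schedules share their last $s-1$ letters. From the $M$th shared letter onwards, equation 14 places both states in the same ball. Each further block of $n$ letters multiplies their distance by at most $r^n$, and a last incomplete block by at most $(3L)^n$. Equation 4 transfers the bound to the features. For $s\le M$, use the boundedness given by (a). □

*Proof of Corollary 3.* The schedules that produce $\psi^{(t)}$ and $\psi^{(t+p)}$ share their last $t$ entries, so $\|\psi^{(t+p)}-\psi^{(t)}\|\le cr^t$. The limit of $\psi^{(kp)}$ is a fixed point by continuity, and Theorem 2(a) identifies its Gram matrix. □

## D Remaining proofs

### D.1 The chaotic phase

*Proof of Proposition 4.* Since $\chi>1$, the function $g(Y,\cdot)$ is nonconstant with positive probability. The diagonal update therefore maps positive values to positive values. If it mapped an iterate equal to zero to zero, the limit $q$ would vanish. Hence $\Psi^{(t)}>0$ for all $t\ge1$.

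Write $Z^{(t+p)}=a_tZ^{(t)}+s_t\xi$ with $s_t\ge0$ and $\xi$ independent of $(Y,Z^{(t)})$. Since $Z^{(0)}$ is a seed limit, $s_0^2=\Psi^{(p)}>0$. The same isometry $\zeta_{e_{t+1}}$ acts on $\hat x^{(t)}$ and $\hat x^{(t+p)}$. So $s_{t+1}$ is the $L^2$ distance from $\hat x^{(t+p)}$ to the span of $\hat x^{(t)}$, and
$$s_{t+1}^2\ge\mathbb E\operatorname{Var}_\xi\,g(Y,a_tZ^{(t)}+s_t\xi)\ge s_t^2\,\mathbb E\big(\mathbb E_\xi\,g'(Y,a_tZ^{(t)}+s_t\xi)\big)^2.$$
The second inequality uses the Cauchy–Schwarz inequality and Stein's lemma.

The first inequality shows that every $s_t$ is positive. The variance of $a_tZ^{(t)}$ is $\Psi^{(t+p)}-s_t^2$. By dominated convergence, the last expectation is therefore close to $\chi$ when $t$ is large and $s_t$ is small. So there is $s_*>0$ such that $s_{t+1}\ge s_t$ whenever $t$ is large and $s_t\le s_*$. When $s_t\ge s_*$, the middle expression is bounded below by a constant $c^2>0$, by continuity and boundedness of the variances.

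Thus $s_{t+1}\ge\min(s_t,c)$ for all large $t$. Finally, $\|\psi^{(t+p)}-\psi^{(t)}\|$ tends to $\|\hat x^{(t+p-1)}-\hat x^{(t-1)}\|_2\ge s_t$. □

### D.2 Two bases

We identify the equilibrium through an auxiliary message passing iteration, a device used for M-estimators by Donoho & Montanari (2016).

*Proof of Theorem 5.* The function $g_\beta$ is continuous in all its arguments and has at most linear growth. It is Lipschitz in $a$ with constant $L'=L/(1-L)<1$. The contraction $s\mapsto\|g_\beta(Y_i,s\xi)\|_2$ has a fixed point $s(\beta)$, which is continuous in $\beta$. It is positive because $g_\beta(y,0)=0$ only if $g(y,0)=0$.

The map $\beta\mapsto\mathbb E[\xi\,g_\beta(Y_i,s(\beta)\xi)]/s(\beta)=\mathbb E\,g_\beta'$ is continuous from $[-1,1]$ to $[-L',L']$, so it has a fixed point. This solves the diagonal part of equation 3.

Take any solution $(\beta_i,\Phi_{ii})$ of the diagonal part. For each input, run the program
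$$u^{(0)}=\sqrt{\Phi_{ii}}\,\mathbf 1,\quad u^{(-1)}=0,\qquad u^{(t+1)}=g_\beta\big(y,\,W_{e_{t+1}}u^{(t)}-\beta u^{(t-1)}\big).$$
By equation 8 and induction, the subtracted term cancels the echo. So $\hat u^{(t+1)}=g_\beta(Y,\zeta_{e_{t+1}}(\hat u^{(t)}))$ and $\|\hat u^{(t)}\|_2^2=\Phi_{ii}$. By Lemma 8, each $\mathbb E[\hat u_i^{(t)}\hat u_j^{(t)}]$ follows a contraction. It converges to the unique off-diagonal solution $\Phi_{ij}$ of equation 3.

The letters have period two, so $\|\hat u^{(t+2)}-\hat u^{(t)}\|_2\le L'\|\hat u^{(t+1)}-\hat u^{(t-1)}\|_2$ for $t\ge1$. The definition of $g_\beta$ gives
$$u^{(t+1)}=g\big(y,\,W_{e_{t+1}}u^{(t)}+\beta(u^{(t+1)}-u^{(t-1)})\big).$$
Fix $c\in(2L,1)$. Whp $F_e$ and $F_{\bar e}$ are $c$-Lipschitz everywhere, so equation 4 converges to a unique two-periodic orbit $x_*^{(t)}$, of size $O_P(1)$. Moreover
$$|u^{(t+1)}-x_*^{(t+1)}|\le c\,|u^{(t)}-x_*^{(t)}|+L\,|u^{(t+1)}-u^{(t-1)}|.$$
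Let $d\to\infty$ and then $t\to\infty$. By equation 5, the Gram matrices of the orbit tend to $\Phi$. The orbit does not depend on the chosen solution, so $\Phi$ is unique. □

### D.3 Other step sizes

*Proof of Proposition 6.* Unrolling the update gives
$$\psi^{(t+1)}=\gamma^{t+1}\psi^{(0)}+\frac{1-\gamma}{\sqrt{md}}\sum_{j=0}^t\gamma^jV_{b_{t-j}}^\top x^{(t-j)}.$$
Whp $V_{b_{t+1}}V_{b_{t-j}}^\top/\sqrt{md}$ has norm at most $3$ when the two indices differ. They can agree only if $j\ge k-1$, and the norm is then at most $2\sqrt{m/d}$.

(a) Both updates in equation 4 now hold up to errors $o_P(1)(1+\max_{s\le t}|x^{(s)}|)$, uniformly in the time and the schedule. Since $g$ is Lipschitz, limits over a fixed horizon are unchanged. In the induction for equation 14 all earlier states are bounded, so the errors add $o_P(1)$ to equation 15. The spare $\varepsilon/4$ absorbs this, and the rest of the proof is unchanged.

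(b) The vectors $x^{(0)},\dots,x^{(k-1)}$ are bounded in probability, and $|x^{(0)}|$ has a positive limit. In $V_{b_k}\psi^{(k)}$, the term containing $x^{(0)}$ has size of order $|\gamma|^{k-1}\sqrt{m/d}$, while the other terms are bounded. Hence $|x^{(k)}|$ and $\|\psi^{(k+1)}\|$ diverge. □
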